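# Certifying Ambiguous Fits: Faster Algorithms and the Complexity of Scaling Law Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws that fit the same data almost equally well can give very different forecasts. Mlodozeniec and Frei (2026) showed how to certify a nearly optimal fit, a cover of all near-minimizers, and the range of their predictions. With $N$ observations and $d$ free parameters in a compact box, their algorithms take time $O(N\epsilon^{-d})$ at tolerance $\epsilon$. We obtain the same three certificates deterministically in time $N\min\{N,\epsilon^{-1/3}\}^{d-1}\epsilon^{-\gamma}$ for any fixed $\gamma>0$, up to a polynomial in the input precision. For the five-parameter Chinchilla law, this replaces $N\epsilon^{-5}$ by $N\epsilon^{-4/3-\gamma}$. A second algorithm needs no search box and, for a fixed number of parameters, is polynomial in $N$ and $\log(1/\epsilon)$. Unless exhaustive search for CNF satisfiability with unbounded clause width can be improved exponentially, the exponents of the first algorithm are optimal when the irreducible loss is known, and within one dimension of optimal otherwise.

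## 1 Introduction

Neural scaling laws predict the loss of a large training run from a ladder of smaller ones (Kaplan et al., 2020). The most common procedure, Chinchilla Approach 3 (Hoffmann et al., 2022), fits
$$L(x;\theta)=E+\sum_{i=1}^kA_ix_i^{-\alpha_i}$$
by minimizing a Huber loss on log-residuals. This objective is non-convex. It also shows a Rashomon effect (Breiman, 2001), since its near-minimizers can disagree widely at large scales. Mlodozeniec and Frei (2026) documented this effect, and their main theorem provides algorithms for three tasks:

1. **Fitting:** find parameters whose fitting loss is provably within $\epsilon$ of the minimum.
2. **Covering:** describe the set of near-minimizers.
3. **Bounding predictions:** enclose the forecasts of all near-minimizers at a target scale.

Their theorem leaves two difficulties. The first is cost. The algorithms may examine on the order of $\epsilon^{-(2k+1)}$ boxes, and the authors report that tight envelopes for five parameters were out of reach. They pose the complexity of the problem as an open question. The second is that every certificate refers to a compact box chosen in advance and says nothing about fits outside it.

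In this work, we address both difficulties. The fitting loss is analytic except on $2N$ hypersurfaces, where a residual passes between the quadratic and linear parts of the Huber loss. We build cells that are small and are crossed by few of these hypersurfaces. On such cells the loss is a polynomial up to an error of third order, although it is not even twice differentiable.

Our contributions are as follows.

1. **Faster certificates.** All three tasks can be solved in time about $N\min\{N,\epsilon^{-1/3}\}^{d-1}$, where $d\le 2k+1$ is the number of free parameters (Theorem 1).
2. **Polynomial time without a search box.** For fixed $k$, all three tasks can be solved in time polynomial in the length of the input, over the whole parameter space (Theorem 2).
3. **Limits on further improvement.** An algorithm with running time $N^a\epsilon^{-b}$ and $a+3b<2k$ would give an exponential speedup for CNF satisfiability (Theorem 3). When $k$ is part of the input, certified fitting is NP-hard (Proposition 10).

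## 2 Background

We first fix the estimation problem and the cost model, and then recall the existing algorithms.

### 2.1 The Scaling Law Estimation Problem

**Training data and fitting loss.** A dataset consists of $N$ pairs $(x^{(n)},y^{(n)})\in\mathbb R_{>0}^k\times\mathbb R_{>0}$. The fitting loss is
$$F(\theta)=\frac1N\sum_{n=1}^NH(z_n(\theta)),\qquad z_n(\theta)=\log L(x^{(n)};\theta)-\log y^{(n)}.$$
Here $H$ is the Huber loss with parameter $\delta=10^{-3}$. It is $\delta$-Lipschitz, and with $a_+=\max\{a,0\}$ it can be written as
$$H(z)=\tfrac12z^2-\tfrac12(z-\delta)_+^2-\tfrac12(-z-\delta)_+^2.\tag{1}$$

**Search domains.** Following Mlodozeniec and Frei, put $x_i^{\min}=\min_nx_i^{(n)}$, $s_i(x)=\log(x_i/x_i^{\min})$, $C_i=A_i(x_i^{\min})^{-\alpha_i}$ and $r_i=e^{-\alpha_i}$. In the coordinates $u=(E,C,r)$,
$$L(x;u)=E+\sum_{i=1}^kC_ir_i^{s_i(x)}.$$
A *box* is a set $\mathcal U=\prod_j[\underline u_j,\overline u_j]$ with $0<\underline u_j\le\overline u_j<\infty$ and $\overline r_i\le1$. A parameter is *free* if its interval has positive length, and $d\ge1$ counts the free parameters. The *unrestricted domain* consists of all $E,A_i>0$ and $\alpha_i\ge0$.

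On either domain, we write $F^\star=\inf F$ and
$$\mathcal S_\epsilon=\{\theta:F(\theta)\le F^\star+\epsilon\},\qquad \mathcal L_{x^*,\epsilon}=\{L(x^*;\theta):\theta\in\mathcal S_\epsilon\}.$$

**Search coordinates.** Our algorithms return fits as rational vectors $w$ in the following coordinates.

- On a box, $w\in[0,1]^d$, and each free parameter is $u_j=\underline u_j^{\,1-w_j}\overline u_j^{\,w_j}$.
- On the unrestricted domain, $w=(c_0,\dots,c_k,\beta_1,\dots,\beta_k)$, with $c_0=\log E$, $c_i=\log C_i$ and $\beta_i=\alpha_i$. If a target $x^*$ is given and $s_i(x^*)\ne0$, we use $\beta_i=\alpha_i|s_i(x^*)|$ instead.

In both cases, every log-prediction has the form $\operatorname{LSE}(\ell_0(w),\dots,\ell_k(w))$, where the $\ell_i$ are affine and $\operatorname{LSE}(\ell)=\log\sum_ie^{\ell_i}$.

**Cost model.** All inputs are rational, and tolerances lie in $(0,1)$. We count bit operations on a random-access machine. Let $\Lambda$ be the sum of $k$, $\lceil\log_2(N+1)\rceil$ and the largest bit length of an input number, including the tolerances.

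### 2.2 Certification by Branch and Bound

Predictions on the training data are monotone in $u$, so two corners of a box determine the range of each residual on it. Mlodozeniec and Frei bound $F$ from below by minimizing each summand separately over its range. Their fitting algorithm repeatedly takes the box with the smallest bound and bisects its widest side. Their analysis gives $O(\epsilon^{-d})$ iterations, each of cost $O(N)$. The same bound holds for covers, and for envelopes with the slack $\eta$ in place of $\epsilon$.

## 3 Slow Certificates: Clusters and Kinks

Two features of the problem explain why subdividing into boxes is expensive.

**Corner bounds force a cluster of boxes.** Near a minimizer, the loss varies at most quadratically, while the error of the corner bound is linear in the side length. A ball of radius about $\sqrt\epsilon$ must therefore be covered by boxes of side about $\epsilon$. This is the cluster effect of Du and Kearfott (1994). Proposition 11 confirms that the existing algorithm needs $\Omega(\epsilon^{-d/2})$ iterations on every dataset with an interior minimizer and nonzero optimal loss. Our running times for a fixed dataset therefore cannot follow from a better analysis of that algorithm.

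**Kinks obstruct higher-order bounds.** Since $\nabla F$ is Lipschitz, standard second-order bounds give time $O(N\epsilon^{-d/2})$. Higher-order Taylor bounds fail on the hypersurfaces $z_n=\pm\delta$, which we call *kinks*. By (1), however, ignoring a kink that crosses a cell of diameter $h$ changes $F$ by only $O(h^2/N)$. If an $O(h)$ fraction of the kinks cross the cell, the total error is $O(h^3)$. A grid has this property on average, but many kinks may pass through the same grid cell. We need cells adapted to the data.

## 4 Fast Certified Fitting and Sublevel Prediction Envelopes

Our main result gives all three guarantees of Mlodozeniec and Frei (2026, Theorem 1), with less than a third of their exponent in the tolerance.

**Theorem 1.** *Fix $k\ge1$, $X>1$ and $\gamma>0$. Consider a dataset and a box with $d$ free parameters, with all data values and box endpoints in $[1/X,X]$. Put*
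$$\mathsf T(\epsilon)=N\min\{N,\epsilon^{-1/3}\}^{d-1}\epsilon^{-\gamma}.$$
*There are deterministic algorithms with the following guarantees, where constants depend only on $k$, $X$ and $\gamma$.*

**(a) Certified fitting.** *In time $\mathsf T(\epsilon)\operatorname{poly}(\Lambda)$, one can compute a fit $\hat\theta$ and a number $\underline F$ with $\underline F\le F^\star\le F(\hat\theta)\le\underline F+\epsilon$.*

**(b) Certified sublevel set cover.** *In time $\mathsf T(\epsilon)\operatorname{poly}(\Lambda)$, one can compute a region $\mathcal C$ with $\mathcal S_{\epsilon/2}\subseteq\mathcal C\subseteq\mathcal S_\epsilon$. It is a union of $O(\min\{N,\epsilon^{-1/3}\}^d\epsilon^{-\gamma})$ pieces. Each is described in the search coordinates by $O(\log(2/\epsilon))$ polynomial inequalities of bounded degree.*

**(c) Certified sublevel prediction envelope.** *For any target $x^*\in\mathbb R_{>0}^k$ and slack $\eta$, in time $\mathsf T(\eta)\operatorname{poly}(\Lambda)$, one can compute two fits in $\mathcal S_{\epsilon+\eta}$ whose predictions $\underline L_{x^*}$ and $\overline L_{x^*}$ satisfy*
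$$\inf\mathcal L_{x^*,\epsilon+\eta}\le\underline L_{x^*}\le\inf\mathcal L_{x^*,\epsilon},\qquad\sup\mathcal L_{x^*,\epsilon}\le\overline L_{x^*}\le\sup\mathcal L_{x^*,\epsilon+\eta}.$$

At the price of a larger power of $N$, we can remove both the factor $\epsilon^{-\gamma}$ and the compactness assumption.

**Theorem 2.** *For any dataset, on any box or on the unrestricted domain, the three tasks can be solved deterministically in time $(N\Lambda)^{O(k)}$. The cover is a union of $(N\Lambda)^{O(k)}$ semialgebraic sets. On the unrestricted domain, the endpoints in (c) may be $\underline L_{x^*}=0$ or $\overline L_{x^*}=\infty$. Such an endpoint comes without a fit, and the inequalities in (c) still hold.*

The third result limits how far Theorem 1 can be improved.

**Theorem 3.** *Fix $k\ge1$, a box in which all $C_i$ and $r_i$ are free, and $a,b\ge0$ with $a+3b<2k$. Suppose that, on this box, time $N^a\epsilon^{-b}\operatorname{poly}(\Lambda)$ suffices to find a fit in $\mathcal S_\epsilon$, or to find an endpoint as in (c) with $\eta=\epsilon$. Then, for some $c>0$, satisfiability of CNF formulas with $n$ variables and at most $2^{\sqrt n}$ clauses of arbitrary width can be decided in time $O(2^{(1-c)n})$. This holds even if the algorithm only handles datasets with scales in $[1,8]$ and losses within $0.3\%$ of an exact scaling law.*

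Theorem 1 achieves time $N^a\epsilon^{-b}\operatorname{poly}(\Lambda)$ whenever $a\ge1$, $b>0$ and $a+3b>d$. When $E$ is known, $d=2k$, so Theorems 1 and 3 meet along the entire trade-off. The table compares algorithms that are linear in $N$, omitting factors $\epsilon^{-\gamma}\operatorname{poly}(\Lambda)$.

| Law | Branch and bound | Theorem 1 | Barrier from Theorem 3 |
|---|---|---|---|
| Three parameters | $N\epsilon^{-3}$ | $N\epsilon^{-2/3}$ | $N\epsilon^{-1/3}$ |
| Five parameters | $N\epsilon^{-5}$ | $N\epsilon^{-4/3}$ | $N\epsilon^{-1}$ |
| $2k+1$ parameters | $N\epsilon^{-(2k+1)}$ | $N\epsilon^{-2k/3}$ | $N\epsilon^{-(2k-1)/3}$ |
| $2k$ parameters, $E$ known | $N\epsilon^{-2k}$ | $N\epsilon^{-(2k-1)/3}$ | $N\epsilon^{-(2k-1)/3}$ |

We now describe the object from which all three certificates are extracted, and then the two ways of constructing it. The proofs are in the appendices.

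### 4.1 Piecewise Polynomial Surrogates

A *$\zeta$-surrogate* is a finite list of pairs $(R_j,P_j)$, where $R_j$ is a semialgebraic subset of the search domain and $P_j$ is a polynomial, both with rational descriptions. We require
$$\mathcal S_1\subseteq\bigcup_jR_j,\qquad|P_j-F|\le\zeta\ \text{ on }R_j.$$
The regions may overlap. In fixed dimension, a polynomial can be optimized over a semialgebraic set in time polynomial in the size of their descriptions and the number of digits required. This remains true when the minimizers are degenerate or form a curved valley. Once the surrogate is accurate, no further subdivision is needed, so no cluster forms.

### 4.2 The Algorithms

**Partitioning around the kinks.** We say that a polynomial *crosses* a set if it takes both a positive and a negative value there. The following lemma is a deterministic form of the polynomial partitioning of Guth (2015) and Agarwal et al. (2021), with a bound on the diameters added.

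**Lemma 4 (Small cells with few crossings).** *For all $d$ and $q$ there is $K_0\ge1$ with the following property. Fix an integer $D\ge2$. Given a rational cube $B\subset\mathbb R^d$ and a list of $m\ge1$ rational polynomials of degree at most $q$, one can compute a cover of $B$ by at most $K_0D^d$ cells such that:*

1. *each cell lies in one of the $D^d$ equal subcubes of $B$;*
2. *each cell is crossed by at most $K_0m/D$ members of the list;*
3. *each cell is described by a bounded number of rational polynomial inequalities of bounded degree.*

*The computation is deterministic and takes time $m\operatorname{poly}(\tau)$, where $\tau\ge\log(2m)$ bounds the bit lengths.*

**Surrogate construction.** Algorithm 1 applies the lemma recursively. A kink that does not cross a cell contributes a polynomial there, and that polynomial is absorbed into $P$. Kinks that still cross a cell at the final depth $\ell$ are ignored.

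> **Algorithm 1: Surrogate on a box**
>
> **Input:** dataset, box, accuracy $\zeta$, degree $q$, branching parameter $D$, depth $\ell$.
>
> 1. Split $[0,1]^d$ into equal cubes of side $\Theta(\zeta^{1/q})$.
> 2. On each cube $B$, compute rounded Taylor polynomials $f_n$ of degree at most $q$ with $|f_n-z_n|\le\zeta$.
> 3. For each $B$, call Refine$\big(B,\ B,\ \frac1{2N}\sum_nf_n^2,\ (\pm f_n-\delta)_{n\le N},\ 0\big)$.
>
> **Refine**$(R,B,P,\mathcal G,j)$:
>
> 4. If $j=\ell$ or $\mathcal G$ is empty, output $(R,P)$ and return.
> 5. Apply Lemma 4 to $B$ and $\mathcal G$. For each cell $R'$, with subcube $B'$:
>    - let $\mathcal G'$ list the members of $\mathcal G$ that cross $R'$;
>    - let $P'=P-\frac1{2N}\sum g^2$, summed over the $g\in\mathcal G$ that are nonnegative on $R'$;
>    - call Refine$(R\cap R',B',P',\mathcal G',j+1)$.

**Lemma 5 (Third-order surrogate).** *Under the assumptions of Theorem 1, a $\zeta$-surrogate can be computed in time $\mathsf T(\zeta)\operatorname{poly}(\Lambda,\log(1/\zeta))$. It has $O(\min\{N,\zeta^{-1/3}\}^d\zeta^{-\gamma})$ pieces, each involving $O(\log(2/\zeta))$ polynomials of bounded degree.*

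**High precision and unbounded domains.** For Theorem 2, we approximate $\operatorname{LSE}$ on all of $\mathbb R^{k+1}$ by a piecewise polynomial whose degree is polynomial in $k$ and $\log(1/\zeta)$. This is possible because terms far below the largest one can be dropped. We then enumerate the realizable patterns of Huber regimes, of which there are only $(N\Lambda)^{O(k)}$.

### 4.3 Certified Fits and Sublevel Sets

Minimizing over all pieces of a $\zeta$-surrogate to accuracy $\zeta$ gives a rational $\widehat F$ with $|\widehat F-F^\star|\le2\zeta$. For $0<\rho\le1$, define
$$\mathcal C(\rho)=\bigcup_j\{w\in R_j:P_j(w)\le\widehat F+\rho+3\zeta\}.$$
The definition of a surrogate gives
$$\mathcal S_\rho\subseteq\mathcal C(\rho)\subseteq\mathcal S_{\rho+6\zeta}.\tag{2}$$
With $\zeta=\epsilon/16$, the region $\mathcal C(\epsilon/2)$ is the required cover, and rounding any of its points gives a certified fit.

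### 4.4 Certified Prediction Envelopes

For the upper endpoint, we take $\zeta=\eta/16$ and maximize the prediction over $\mathcal C(\epsilon)$ to high precision. The result may fall slightly short of the true supremum. We therefore use the remaining slack to move the fit in a direction that increases its prediction, which restores the exact inequality. The lower endpoint is found in the same way.

**Runtime and memory.** In Theorem 1, these steps cost $\operatorname{poly}(\Lambda)$ per piece. Algorithm 1 can be run depth first, once to find $\widehat F$ and once more to process the pieces. The lists $\mathcal G$ shrink geometrically along each branch, so the working memory is $N\operatorname{poly}(\Lambda)$.

### 4.5 Hard Scaling Ladders

The proof of Theorem 3 shows why the exponent $1/3$ appears. About $R$ observations at one scale can produce a loss that oscillates $R$ times, with normalized amplitude about $R^{-3}$. Such a loss can test any property of one prediction read to precision $1/R$. We store a truth assignment in $2k$ predictions, each carrying about $\log_2R$ bits. Predictions at nearby scales are almost polynomial in the log-scale. The Chinese remainder theorem then provides, for each clause, a single prediction that reveals all of its variables.

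### 4.6 Limitations and Future Work

**Constants.** Our results are asymptotic. Quantifier elimination and polynomial partitioning have large constants, and we have not implemented the algorithms.

**The remaining dimension.** When $E$ is free, the upper and lower thresholds for $a+3b$ are $2k+1$ and $2k$. The loss is convex in the logarithm of a common multiplier of $E,C_1,\dots,C_k$. We do not know whether this can be used to save the last dimension.

**The hardness assumption.** Subexponential algorithms for bounded-width satisfiability were announced in 2026 (see MIT Hardness Group et al., 2026; Alman et al., 2026). Theorem 3 therefore concerns unbounded width and superpolynomially many clauses, where we know of no exponential improvement over exhaustive search. The reduction is unconditional, but reading it as a lower bound assumes that no such improvement exists. Theorems 1 and 2 use no hardness assumption.

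## 5 Related Work

**Scaling law fitting.** The closest work is Mlodozeniec and Frei (2026). The three tasks, their tolerance conventions and the monotone coordinates are theirs. Czech et al. (2026) eliminate the linear parameters by variable projection, which applies to squared error on untransformed losses. Shukor et al. (2025) and Lauga et al. (2026) fit scaling laws with variants of basin hopping.

**Global optimization.** Du and Kearfott (1994) and Wechsung et al. (2014) relate the cluster effect to the convergence order of the bounds. Polynomial approximation followed by algebraic solving is an established approach to smooth objectives; see Safey El Din et al. (2025). Theorem 2 follows that approach and also treats the kinks and the unbounded domain.

**Geometric partitioning.** Hierarchical partitions that pass only the crossing surfaces to each child go back to cuttings (Chazelle, 1993). Agarwal et al. (2021) built such hierarchies for semialgebraic sets from the theorem of Guth (2015). We use their method of partitioning a small sample by quantifier elimination. Matheny and Phillips (2021) use cuttings to approximate maximum halfspace discrepancy, a piecewise constant objective. Our rate comes from combining a crossing bound with the quadratic vanishing of the Huber kinks.

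**Hardness of low-dimensional fitting.** Froese et al. (2022) and Munteanu et al. (2026) give dimension-dependent hardness results for ReLU training and linear classification. Chinese remainder encodings appear in fine-grained reductions such as that of Chen (2020). We also use the width reduction of Schuler (2005). The features specific to our setting are the nonlinear exponents, the equal weights of the observations and the fixed convex residual loss.

## 6 Conclusion

The three certificates for scaling law fitting can be computed with a much weaker dependence on the tolerance than corner-based branch and bound allows. For a fixed number of inputs, they can be computed in polynomial time and without a declared search box. On bounded ladders, the trade-off between the number of observations and the tolerance is governed by $a+3b$. Subject to the hardness of CNF satisfiability, its threshold is $2k$ when the irreducible loss is known and lies between $2k$ and $2k+1$ otherwise.

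## Appendix A. Proofs for the Certified Algorithms

We use three published results.

**(F1) Real algebra** (Renegar, 1992; Basu et al., 2006, Chapters 11, 13 and 14). Consider a Boolean formula of size $s$ in the signs of integer polynomials with $m$ variables, degree at most $\Delta\ge2$ and bit length at most $\tau$. In time $(s\Delta)^{O(m)}\operatorname{poly}(\tau)$, one can list the realizable sign conditions with an algebraic sample point for each, and project the defined set onto a coordinate axis. Approximating the resulting numbers to $b$ bits costs a further factor $\operatorname{poly}(b)$. For bounded $m$, arbitrary quantifiers can be eliminated in polynomial time.

In particular, projecting the graph of a polynomial gives its image on a semialgebraic set. We can therefore detect emptiness and unboundedness, approximate a finite infimum or supremum, and find a point attaining it to within $2^{-b}$.

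**(F2) Polynomial partitioning** (Guth, 2015, Theorems 0.2 and 0.3). Take $m$ distinct hypersurfaces in $\mathbb R^d$, each defined by a polynomial of degree at most $q$. For every $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each component of $\{P\ne0\}$ meets $O_{d,q}(m/D)$ of them. For every nonzero $P$ of degree at most $D$, the set $\{P\ne0\}$ has $O_d(D^d)$ components.

**(F3) Deterministic samples** (Matoušek, 1995; Chazelle and Matoušek, 1996). Consider a set system on $m$ elements. Suppose its traces on any $m'$ elements number $O(m'^{\,\nu})$ and can be listed in time $O(m'^{\,\nu+1})$. For fixed $\nu$ and $D$, one can compute in deterministic time $O(m)$ a sample of bounded size in which every set has its true density to within $1/D$.

### A.1 Construction of the surrogates

*Proof of Lemma 4.* We first prove that suitable cells exist. Zero polynomials cross nothing and can be discarded. Multiply each remaining $g$ by $w_1-a_g$, where the $a_g$ are distinct and no hyperplane $w_1=a_g$ lies in the zero set of a member of the list. The products define distinct hypersurfaces, even if the list has repetitions.

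Apply (F2) to these hypersurfaces, and multiply the resulting polynomial by the equations of the $d(D+1)$ hyperplanes bounding the subcubes. The product has degree $O(D)$. As cells, take the closures of those components of its nonvanishing set that lie in $B$. There are $O(D^d)$ cells, they cover $B$, and each lies in a subcube. A polynomial that crosses a cell also crosses the underlying connected component, so it vanishes there. Hence each cell is crossed by $O(m/D)$ polynomials. These constants depend only on $d$ and $q$.

We next compute such cells. By cylindrical decomposition, each cell has a description whose size and degrees are bounded in terms of $d$ and $D$. Treating the coefficients as parameters gives one semialgebraic family $(R_\pi)$, defined over $\mathbb Q$, that contains every possible cell. The statement "$g$ crosses $R_\pi$" is a fixed semialgebraic condition on $\pi$ and the coefficients of $g$. Enumerating sign conditions in $\pi$ thus lists the traces required by (F3), with an extra factor $\operatorname{poly}(\tau)$ in time. We obtain a bounded sample that preserves every crossing fraction to within $1/D$.

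Now ask for $O(D^d)$ parameters $\pi$ whose sets cover $B$, lie in subcubes, and are each crossed by an $O(1/D)$ fraction of the sample, with the constants found above. This is a first-order formula of bounded size. It has a solution by the existence argument, and (F1) finds an algebraic one. The crossing fractions for the full list are larger by at most $1/D$.

Finally, each algebraic parameter is specified by a rational polynomial of bounded degree and an isolating interval. Eliminating the parameters gives rational descriptions of the cells. ∎

*Proof of Lemma 5.* Put $\gamma'=\gamma/(d+1)$ and $q=\lceil1/\gamma'\rceil$. Choose $D$ so large that $\theta_0=K_0/D$ satisfies $\theta_0\le1/2$ and $K_0D^d\le\theta_0^{-(d+\gamma')}$. Let $\rho=\min\{2N,\zeta^{-1/3}\}$, and let $\ell$ be the least integer with $\theta_0^{-\ell}>\rho$. We analyze Algorithm 1 with these parameters.

The affine forms defining the residuals have coefficients bounded in terms of $X$. Hence the derivatives of the $z_n$ up to order $q$ are uniformly bounded. Steps 1 and 2 can therefore be carried out with $O(\zeta^{-d\gamma'})$ cubes and dyadic coefficients of $O(\log(2/\zeta))$ bits. On each cube, $\widetilde F=\frac1N\sum_nH(f_n)$ is within $\delta\zeta$ of $F$.

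By (1) and induction, every call to Refine satisfies
$$\widetilde F=P-\frac1{2N}\sum_{g\in\mathcal G}(g_+)^2\quad\text{on }R.\tag{3}$$
The output regions cover $[0,1]^d$. At depth $j$, we have $|\mathcal G|\le2N\theta_0^j$, and $B$ has side at most $\theta_0^j$.

Consider an output with $\mathcal G$ nonempty. It has depth $\ell$, and $2N\theta_0^\ell\ge1$. This forces $\rho=\zeta^{-1/3}$, so $\theta_0^\ell<\zeta^{1/3}$. Each $g\in\mathcal G$ has a zero in $B$ and is within $\zeta$ of an $O(1)$-Lipschitz function. Thus $|g|=O(\zeta^{1/3})$ on $B$, and the term ignored in (3) is $O(\theta_0^\ell\zeta^{2/3})=O(\zeta)$. The output is an $O(\zeta)$-surrogate, and decreasing $\zeta$ by a constant factor gives the stated accuracy.

Each initial cube generates at most $\theta_0^{-j(d+\gamma')}$ calls at depth $j$. Apart from factors polynomial in the bit length, each costs $O(1+N\theta_0^j)$. This is $O(N\theta_0^j)$, because $\theta_0^{-\ell}=O(\rho)=O(N)$. Summing over depths and cubes gives
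$$O\big(\zeta^{-d\gamma'}N\rho^{d-1+\gamma'}\big)=O(\mathsf T(\zeta))$$
operations and $O(\rho^d\zeta^{-\gamma})$ outputs. Each partition depends only on a subcube and on the original polynomials $\pm f_n-\delta$, so bit lengths do not compound with depth. Each output region is an intersection of at most $\ell+1$ sets of bounded description. ∎

**Lemma 6 (Global approximation of log-sum-exp).** *For every integer $b\ge1$, there is a function $\widetilde{\operatorname{LSE}}$ within $2^{-b}$ of $\operatorname{LSE}$ on all of $\mathbb R^{k+1}$ with the following property. On each sign cell of a list of $O(k^2)$ rational affine forms, it is an explicit rational polynomial of degree and bit length $\operatorname{poly}(k,b)$.*

*Proof.* Let $T=b+\lceil\log_2(k+1)\rceil+3$, and use the forms $\ell_i-\ell_j$ and $\ell_i-\ell_j+T$. Their signs determine the first index $j$ at which $\ell_j$ is maximal. Write
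$$\operatorname{LSE}(\ell)=\ell_j+\log V,\qquad V=\sum_ie^{\ell_i-\ell_j}\in[1,k+1].$$
Drop the terms with $\ell_i-\ell_j<-T$, and replace each other exponential by its Taylor polynomial of degree $8T$. Every term changes by at most $e^{-T}$. The result $\widetilde V$ is thus within $2^{-b-3}$ of $V$, and its logarithm is within $2^{-b-2}$ of $\log V$. Since $\widetilde V\in[1/2,k+2]$, the series
$$\log\widetilde V=\log(k+2)-\sum_{m\ge1}\frac1m\Big(1-\frac{\widetilde V}{k+2}\Big)^m$$
reaches accuracy $2^{-b-2}$ after $O(kT)$ terms. Rounding $\log(k+2)$ completes the construction. ∎

**Lemma 7 (High-precision surrogate).** *On a box or on the unrestricted domain, for $2^{-O(\Lambda)}\le\zeta\le1$, a $\zeta$-surrogate can be computed in time $(N\Lambda)^{O(k)}$.*

*Proof.* We first approximate every log-prediction to within $\zeta$ on a region containing $\mathcal S_1$. On a box, round the coefficients of the affine forms and apply Lemma 6. This suffices because $\operatorname{LSE}$ is 1-Lipschitz in the maximum norm.

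On the unrestricted domain, the predictions are $L_n=e^{c_0}+\sum_{i\ge1}e^{c_i-\sigma_{ni}\beta_i}$ with $\sigma_{ni}\ge0$. We have $F(0)=O(\Lambda)$ and $H(z)\ge\delta|z|-\delta^2/2$. Hence there is a computable integer $Y=O(N\Lambda)$ with $|\log L_n|\le Y$ on $\mathcal S_1$ for every $n$. For each $i\ge1$, some $\sigma_{ni}$ is zero. It follows that $c_i\le Y$ on $\mathcal S_1$ for all $i\ge0$.

Choose rationals $\tilde\sigma_{ni}\in[\sigma_{ni},(1+\xi)\sigma_{ni}]$, where $\xi=\zeta e^{-2Y-4}/k$, and call the resulting predictions $\widetilde L_n$. For $v\ge0$, we have $0\le e^{-v}-e^{-(1+\xi)v}\le\xi$. Therefore $|L_n-\widetilde L_n|\le\zeta e^{-Y-4}$ whenever all $c_i\le Y$. If either prediction is also at least $e^{-Y-2}$, their logarithms differ by at most $\zeta/2$.

Let $p_n$ approximate $\log\widetilde L_n$ to within $\zeta/2$, using Lemma 6. Restrict to the region where all $c_i\le Y$ and all $p_n\ge-Y-1$. By the preceding estimate, this region contains $\mathcal S_1$, and $|p_n-\log L_n|\le\zeta$ throughout it.

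On either domain, subtract a rounded value of $\log y^{(n)}$ to obtain $f_n$ with $|f_n-z_n|\le2\zeta$. Enumerate the sign conditions of the $O(Nk^2)$ affine forms from Lemma 6. On each, all $f_n$ are polynomials, and we enumerate the sign conditions of the $f_n\pm\delta$. On every resulting set, $\frac1N\sum_nH(f_n)$ is a polynomial within $2\delta\zeta\le\zeta$ of $F$. There are at most $2k+1$ variables, so (F1) gives the running time. ∎

### A.2 Proof of the three certificates

We prove Theorems 1 and 2 together, using Lemma 5 for the first and Lemma 7 for the second. Every operation below is an application of (F1) to a piece of the surrogate. These operations cost $\operatorname{poly}(\Lambda)$ per piece in Theorem 1 and $(N\Lambda)^{O(k)}$ per piece in Theorem 2, which gives the stated running times.

Write $p(w)=\log L(x^*;w)$. A nonzero logarithm of a ratio of input numbers has magnitude between $2^{-O(\Lambda)}$ and $O(\Lambda)$. Hence $F$ and $p$ are $\Gamma$-Lipschitz in the maximum norm, for a computable integer $1\le\Gamma\le2^{O(\Lambda)}$.

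*Proof of (a).* Take $\zeta=\epsilon/16$ and $\underline F=\widehat F-2\zeta\le F^\star$. The set $\mathcal C(\epsilon/2)$ is nonempty by (2). Find one of its points, and round it to a rational point $\hat w$ of the domain at distance at most $\epsilon/(8\Gamma)$. Then
$$F(\hat w)\le\widehat F+\epsilon/2+4\zeta+\epsilon/8=\underline F+\epsilon.\qquad∎$$

*Proof of (b).* With the same $\zeta$, return $\mathcal C(\epsilon/2)$ and apply (2). Each piece acquires one additional inequality. ∎

*Proof of (c).* Take $\zeta=\eta/16$ and $h=\eta/(4\Gamma)$. We first describe a move of length at most $h$ that either increases $p$ by at least $\mu h$ or reaches its maximum over the domain. Here $\mu\le1$ is a computable rational with $\mu\ge2^{-O(\Lambda^2)}$.

On the unrestricted domain, add $h$ to all of $c_0,\dots,c_k$. This increases $p$ by exactly $h$.

On a box, each $\partial p/\partial w_j$ is a constant coefficient times a weight $e^{\ell_i}/\sum_{i'}e^{\ell_{i'}}$. All $|\ell_i|$ are $O(\Lambda^2)$. Each derivative therefore either vanishes identically, or has a known constant sign and magnitude at least $\mu$. Move every coordinate of the second kind by $h$ in its increasing direction, stopping at the boundary. If some coordinate moves the full distance, $p$ increases by at least $\mu h$. Otherwise the new point maximizes $p$.

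Now put $\xi=\mu h/8$. Lemma 6 gives a piecewise polynomial $\tilde p$ with $|\tilde p-p|\le\xi$ on the whole domain. On a box, we round the affine forms first. On the unrestricted domain, the forms are $c_i$ or $c_i\pm\beta_i$ and need no rounding. Maximize $\tilde p$ over $\mathcal C(\epsilon)$, which lies between $\mathcal S_\epsilon$ and $\mathcal S_{\epsilon+3\eta/8}$.

If $\tilde p$ is unbounded above there, then $\sup\mathcal L_{x^*,\epsilon+\eta}=\infty$, and we return $\infty$. Otherwise, find a point whose value is within $\xi$ of the supremum. Round it to a rational point $w'$ of the domain at distance at most $\xi/\Gamma$. Then
$$w'\in\mathcal S_{\epsilon+\eta/2},\qquad p(w')\ge\sup_{\mathcal S_\epsilon}p-4\xi\ge\sup_{\mathcal S_\epsilon}p-\mu h.$$
Apply the move to $w'$. The loss increases by at most $\eta/4$, so the new fit lies in $\mathcal S_{\epsilon+\eta}$. Its prediction is at least $\sup\mathcal L_{x^*,\epsilon}$, as required.

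Applying the argument to $-p$, with the moves reversed, gives the lower endpoint. In the unbounded case that endpoint is $0$. ∎

## Appendix B. Proofs of the Lower Bounds

The first lemma builds a prescribed function from equally weighted Huber losses, up to a cubic. The second will be used to cancel the cubics.

**Lemma 8 (Sums of Huber losses).** *Let $M$ be large, and let $\phi\in C^3[-\delta/2,\delta/2]$ satisfy $|\phi^{(j)}|\le M/2$ for $0\le j\le3$. There are $O(M)$ shifts $a_j\in[0,2\delta]$ and a cubic $Q$ with coefficients $O(M)$ such that*
$$\sum_jH(z-a_j)=\phi(z)+Q(z)+O(M^{-2})\qquad\text{for }|z|\le\delta/4.$$

*Proof.* Put $h(z)=\phi(z)+Mz^3/6$, so that $M/2\le h'''\le3M/2$. Starting at $b_0=-\delta/2$, cut off consecutive intervals on which $h'''$ has integral 2. Stop at an endpoint $b_m\in[\delta/4,\delta/2]$. The intervals have length $\Theta(1/M)$. By Taylor's formula, for $|z|\le\delta/4$, the function $h$ equals a quadratic with coefficients $O(M)$ plus
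$$\int_{b_0}^{b_m}\tfrac12(z-b)_+^2\,h'''(b)\,db.$$

On each interval, $h'''/2$ is a probability density. Replace the measure $h'''(b)\,db$ there by two unit masses, placed at the mean of that density plus and minus its standard deviation. This preserves the integrals of all quadratics in $b$, and the masses stay within $O(1/M)$ of the interval. For fixed $z$, an error therefore arises only from the $O(1)$ intervals within $O(1/M)$ of $z$. Each contributes $O(M^{-2})$.

For a mass at $b$, use the shift $b+\delta$. The claim follows from the identity
$$H(z-b-\delta)=\tfrac12(z-b)_+^2-\delta(z-b)+\tfrac12\delta^2\qquad(z-b\le2\delta).\qquad∎$$

**Lemma 9 (Prescribing derivatives).** *Let $\underline E>0$ and $v=(c,\alpha)\in\mathbb R^{2k}$, and put $p_s(v)=\log(\underline E+\sum_ie^{c_i-\alpha_is_i})$. Fix an order $J$ and a point $v^0$ with all $\alpha_i^0>0$. There are finitely many rational points $s\in[0,2]^k$ whose vectors*
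$$\big(1,\ (\partial^\beta p_s(v^0))_{1\le|\beta|\le J}\big)$$
*form a basis of the ambient coordinate space.*

*Proof.* By continuity, it suffices to show that the entries are linearly independent functions of $s\in[0,2]^k$. Put $Z_i=e^{c_i^0-\alpha_i^0s_i}$. For $\beta+\beta'\ne0$,
$$\partial_c^\beta\partial_\alpha^{\beta'}p_s(v^0)=(-s)^{\beta'}\rho_{\beta+\beta'}(Z),\qquad\rho_\mu=\prod_i(Z_i\partial_{Z_i})^{\mu_i}\log\Big(\underline E+\sum_iZ_i\Big).$$
For $\mu\ne0$, the function $\rho_\mu$ is rational. Near $Z=0$ it equals $\sum_{\nu\ne0}b_\nu\nu^\mu Z^\nu$, where the $b_\nu$ are the Taylor coefficients of the logarithm and are all nonzero.

The functions $s_1,\dots,s_k,Z_1,\dots,Z_k$ are algebraically independent. Any relation
$$a_0+\sum a_{\beta\beta'}(-s)^{\beta'}\rho_{\beta+\beta'}(Z)=0$$
thus holds with $s$ and $Z$ as independent variables. Setting $Z=0$ gives $a_0=0$. The coefficient of $s^{\beta'}Z^\nu$ gives $\sum_\beta a_{\beta\beta'}\nu^\beta=0$ for every $\nu\in\mathbb Z_{>0}^k$. Hence all $a_{\beta\beta'}$ vanish. ∎

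### B.1 Proof of Theorem 3

Choose a constant integer $l\ge4$ with
$$\frac{l+3}{l-3}\max\{1,a+3b\}<2k.\tag{4}$$
Constants below may depend on $l$ and the box, and the number of variables $n$ tends to infinity. Let $u^0$ have $E=\underline E$, with all other coordinates at the midpoints of their intervals. Our datasets will have $x^{\min}=\mathbf 1$.

**Step 1: Encoding the formula.** Let $q=\lceil n/\log_2^2n\rceil$. While some clause has more than $q$ literals, branch: either shorten it to its first $q$ literals, or set those literals to false. A branch has at most $2^{\sqrt n}$ steps of the first kind and $\log_2^2n$ of the second. This produces $2^{o(n)}$ formulas, so we may assume that every clause has width at most $q$.

Split the variables into groups of at most $b_0=\lceil2\log_2n\rceil$, using $\lceil n/b_0\rceil$ groups. Give each group its own prime $p\in(2^{b_0},2^{b_0+1})$. The lowest bits of a residue modulo $p$ specify an assignment to that group. Distribute the primes evenly among the $2k$ *base points*
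$$0,\quad e_1,\dots,e_k,\quad 2e_1,\dots,2e_{k-1}\in\mathbb Z^k.$$
The product of the primes at each base point is at most some $\Pi=2^{n/(2k)+o(n)}$. Define
$$T=2^{q(b_0+1)},\quad W=(T+1)^k,\quad S=\lceil\Pi^{1/(l-3)}\rceil,\quad\sigma=1/S,\quad R=S^l.$$
Then $T$ and $W$ are $2^{o(n)}$, while $\sigma=2^{-\Omega(n)}$ and $\Pi\le R\sigma^3$.

By the Chinese remainder theorem, we can assign to each clause a point $t\in\{0,\dots,T\}^k$ with the following property: for every prime $p$ whose group occurs in the clause, $t$ is congruent modulo $p$ to the base point of $p$. Let $\mathcal A_t$ be the set of integers whose residues satisfy all clauses assigned to $t$.

For $t\in\{0,\dots,T\}^k$, put $Y_t(u)=R\,L(e^{\sigma t};u)$, with the exponential taken coordinatewise. The binomial theorem gives, uniformly on the box,
$$Y_t=Y_0+\sum_{i=1}^k\sum_{j=1}^l\binom{t_i}jU_{ij}+o(1),\qquad U_{ij}=RC_i(r_i^\sigma-1)^j,\tag{5}$$
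because the omitted terms sum to $O(R(T\sigma)^{l+1})=O(T^{l+1}\sigma)$.

A *guess* is a choice of multiples $g_{ij}\in[0,1)$ of $T^{-l-1}$, for $i\le k$ and $2\le j\le l$. There are $2^{o(n)}$ guesses, and we build one dataset for each. Write $g_t=\sum_{i,j}g_{ij}\binom{t_i}j$.

**Step 2: Predictions near integers encode satisfying assignments.** Suppose that, for some $u$ in the box and some guess, there are integers $Z_t\in\mathcal A_t$ with
$$|Y_t(u)-g_t-Z_t|\le2^{-l-2}\quad\text{for all }t.\tag{6}$$
By (5), every difference of order $l+1$ of $Z$ along an axis has magnitude at most $1/2+o(1)$. Being an integer, it vanishes. Along each axis-parallel line, $Z$ is therefore an integer combination of the $\binom{t_i}j$ with $j\le l$. For primes $p>l$, these binomials are $p$-periodic modulo $p$. Changing one coordinate at a time shows that $t\equiv t'\pmod p$ implies $Z_t\equiv Z_{t'}\pmod p$. The assignment read from the base points consequently satisfies every clause.

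Conversely, take a satisfying assignment. Choose integers $Y_0$, then $U_{i1}$ for $i\le k$, then $U_{i2}$ for $i<k$, so that
$$Y_0,\qquad Y_{e_i}=Y_0+U_{i1},\qquad Y_{2e_i}=Y_0+2U_{i1}+U_{i2}$$
have residues encoding it. Each chosen integer can be taken within $\Pi$ of its value at $u^0$. At $u^0$, we have $Y_0=\Theta(R)$ and $|U_{ij}|=\Theta(R\sigma^j)$, so all relative changes are $O(\sigma)$.

These integers come from a fit with $E=\underline E$. For $i<k$, set $C_i=U_{i1}^2/(RU_{i2})$. Then set $C_k=Y_0/R-\underline E-\sum_{i<k}C_i$, and $r_i^\sigma-1=U_{i1}/(RC_i)$ for all $i$. The quantities $C_i$ and $r_i^\sigma-1$ change by relative amounts $O(\sigma)$. The resulting fit is therefore within $O(\sigma)$ of $u^0$ and lies in the box. We call it the *witness*.

Take $g_{ij}$ to be the fractional part of $U_{ij}$, rounded down to the grid. Then $g_t=0$ at the base points. By (5), each $Y_t-g_t$ is within $o(1)$ of an integer $Z_t$. The periodicity argument above shows that $Z_t\in\mathcal A_t$ for all $t$.

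**Step 3: Test functions.** Fix piecewise polynomial $C^3$ functions $\varphi,\chi:\mathbb R\to[0,1]$. We take $\varphi(y)=1$ for $|y|\le2^{-l-3}$ and $\varphi(y)=0$ for $|y|\ge2^{-l-2}$. We take $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Let $Y_t^0$ be an integer within 1 of $Y_t(u^0)$, and define
$$\psi_t(Y)=1-\sum_{\substack{Z\in\mathcal A_t\\Z\le Y_t^0+R\sigma}}\varphi(Y-g_t-Z)-\Big(1-\frac1{2W}\Big)\chi\Big(\frac{Y-Y_t^0}{R\sigma}\Big).$$
The subtracted terms have disjoint supports. Hence $0\le\psi_t\le1$, and its first three derivatives are $O(1)$. Put
$$\Psi(u)=\sum_t\psi_t(Y_t(u)),\qquad\omega_t(u)=\frac{Y_t(u)-Y_t^0}{R\sigma}.$$

The function $(Y_t-Y_0)/R$ has gradient $O(T\sigma)$ in $u$. For $\|u-u^0\|=O(\sigma)$, it follows that $\omega_t=\omega_0+o(1)$ for all $t$. If such a $u$ has $\Psi(u)<1$, then every $\psi_t$ is below 1, and one of two cases holds:

1. $\omega_0\le1+o(1)$ and (6) holds, so the formula is satisfiable.
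2. $\omega_t>2$ for all $t$, and $\Psi(u)\ge1/2$.

With its guess, the witness has $\omega_0=o(1)$ and $\Psi=0$. The *fallback fit*, obtained from $u^0$ by adding $4\sigma$ to $C_1$, has $\Psi=1/2$ for every guess.

**Step 4: Realizing the tests as a dataset.** Let $z_s(u)=\log L(e^s;u)-\log L(e^s;u^0)$. An observation *at $s$ with shift $a'$* has $x=e^s$ and $y=e^{a'}L(x;u^0)$. It contributes $H(z_s-a')$ to $NF$. Put $M=WR$ and $\kappa=c'M/R^3$, where $c'>0$ is a small rational constant. We use three groups of observations.

*Tests.* For each $t$, apply Lemma 8 to $\phi(z)=\kappa\psi_t(Y_t(u^0)e^z)$. Its derivatives up to order three are $O(\kappa R^3)$, hence at most $M/2$ for small $c'$. Place the resulting observations at $\sigma t$. For $\|u-u^0\|=O(\sigma)$, these $O(WM)$ observations contribute
$$\kappa\Psi(u)+\sum_tQ_t(z_{\sigma t})+O(WM^{-2}).$$
The error is $o(\kappa)$, since $\kappa=c'W^3M^{-2}$.

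*Cancellation.* Use the coordinates $\tau=\log(E/\underline E)\ge0$ and $v=(c,\alpha)$, where $c_i=\log C_i-\tau$. Then $z_s=\tau+p_s(v)-p_s(v^0)$. Let $s^{(j)}$ be the points from Lemma 9 for $J=3l$, and consider
$$G(\tau,v)=\sum_tQ_t(z_{\sigma t})+\sum_j\Big(\tfrac12z_{s^{(j)}}^2+\vartheta_jz_{s^{(j)}}\Big).$$
Without the terms involving $\vartheta_j$, all derivatives of bounded order are $O(WM)$. By Lemma 9, we can choose $\vartheta_j=O(WM)$ so that, at $(0,v^0)$,
$$\partial_\tau G=WM,\qquad\partial_v^\beta G=0\quad(1\le|\beta|\le3l).$$
Within distance $O(\sigma)$ of that point, $\partial_\tau G$ remains positive. Therefore
$$G(\tau,v)\ge G(0,v)=G(0,v^0)+O(WM\sigma^{3l+1})=G(0,v^0)+o(\kappa).$$

To realize the $j$th summand, write $\vartheta_j=m\delta-a'$ with $m\in\mathbb Z$ and $|a'|\le3\delta/4$. At $s^{(j)}$, place one observation with shift $a'$ and $|m|$ observations with shift $-2\delta\operatorname{sign}(m)$. For $|z|\le\delta/4$, they contribute $\frac12z^2+\vartheta_jz$ plus a constant. This group has $O(WM)$ observations.

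*Confinement.* Let $\rho=K\sigma$, where $K$ is a large constant. At each of the points $s=0,e_i,2e_i$ for $i\le k$, place $S^3WM$ pairs of observations with shifts $\pm(\delta+\rho)$. The loss of a pair is convex in $z_s$ and takes its minimum on all of $[-\rho,\rho]$. It exceeds that minimum by at least $\rho^2/2$ when $|z_s|\ge2\rho$. Choose $K$ so that the witness and the fallback fit attain these minima.

If $|z_s|\ge2\rho$ at one of these points, the excess loss is $\Omega(SWM)$. This is much larger than the total loss $O(WM)$ of the other two groups. Otherwise, the identities
$$L(e^{e_i};u)-L(\mathbf 1;u)=C_i(r_i-1),\qquad L(e^{2e_i};u)-L(e^{e_i};u)=C_ir_i(r_i-1),$$
together with $L(\mathbf 1;u)=E+\sum_iC_i$ and $r_i^0<1$, imply $\|u-u^0\|=O(\sigma)$.

Set $\epsilon=\eta=\kappa/(8N)$. Every fit in $\mathcal S_{2\epsilon}$ is then within $O(\sigma)$ of $u^0$. There is a number $F_0$, independent of $u$, such that these fits satisfy
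$$NF(u)\ge F_0+\kappa\Psi(u)-o(\kappa).\tag{7}$$
At the witness and at the fallback fit, $NF=F_0+\kappa\Psi+o(\kappa)$.

**Step 5: Deciding satisfiability.** Suppose that the formula is satisfiable and the guess is that of a witness. By (7), every fit in $\mathcal S_{2\epsilon}$ has $\Psi\le1/4+o(1)$, and hence $\omega_0\le1+o(1)$. Suppose instead that the formula is unsatisfiable. For every guess, comparison with the fallback fit gives $\Psi\le3/4+o(1)$ on $\mathcal S_{2\epsilon}$, and hence $\omega_0>2$.

The quantity $\omega_0$ is an increasing affine function of the prediction at $x^*=\mathbf 1$. A certified fit or either envelope endpoint, evaluated to $O(n)$ bits, therefore distinguishes the two situations. We accept if some guess gives a value of $\omega_0$ below $3/2$.

It remains to bound the cost. The intervals in Lemma 8 can be located by bisection on $h''$. Their moments are explicit in $h$, $h'$ and $h''$, by integration by parts. The $\vartheta_j$ solve a linear system with a fixed matrix. Thus all observations can be computed to $O(n)$ bits in time $N2^{o(n)}$. Round them to this precision, keeping $x_i\ge1$ and keeping $x=\mathbf 1$ exact. With enough bits, $F$ changes by $o(\epsilon)$ uniformly on the box. All $s$ lie in $[0,2]^k$ and all shifts have magnitude at most $2\delta$, which gives the stated restrictions on the data.

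Finally, $N=S^{l+3}2^{o(n)}$, $1/\epsilon=S^{3l+3}2^{o(n)}$ and $\Lambda=O(n)$. The total time over all formulas and guesses is at most
$$S^{(l+3)\max\{1,a+3b\}}\,2^{o(n)}.$$
Since $S^{l-3}=2^{n/(2k)+o(n)}$, condition (4) makes this $O(2^{(1-c)n})$ for some $c>0$. ∎

### B.2 Many inputs, and the cost of corner bounds

**Proposition 10 (Hardness for variable $k$).** *When $k$ is part of the input, finding a fit in $\mathcal S_\epsilon$ on a box is NP-hard, even if $1/\epsilon$ is polynomially bounded.*

*Proof.* We reduce from maximum cut. Take a graph with $k$ vertices, $m$ edges and no isolated vertices. Let $1/\kappa$ be a large constant integer multiple of $km$. Use the box given by $E=1$, $r_i=1/2$ and $C_i=2\kappa(2+\omega_i)$, with $\omega\in[-1,1]^k$.

For a vertex set $I$, let $x^I$ have coordinates $1$ on $I$ and $e$ elsewhere. Its log-prediction is
$$p_I=\log\Big(b_0+\sum_{i\in I}b_i\Big),\qquad b_i=\kappa(2+\omega_i),\quad b_0=1+\sum_ib_i.$$
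An observation at $x^I$ with $y=1/2$ contributes $\delta p_I$ plus a constant to $NF$. One with $y=2$ contributes $-\delta p_I$ plus a constant. For each edge $ij$, we can therefore use $O(1/\kappa)$ observations to contribute a constant plus $\delta$ times
$$\kappa^{-1}(p_{\{i\}}+p_{\{j\}}-p_\emptyset-p_{\{i,j\}})-2(p_{\{i\}}+p_{\{j\}}-2p_\emptyset)=\kappa(\omega_i\omega_j-4)+O(k\kappa^2).$$

Up to an additive constant, $NF/(\delta\kappa)$ is thus within $1/4$ of the sum of $\omega_i\omega_j$ over the edges. This remains true after rounding $e$ to $O(\log(1/\kappa))$ bits. The sum is multilinear, so its minimum is $m$ minus twice the maximum cut. A fit in $\mathcal S_\epsilon$ with $\epsilon=\delta\kappa/(4N)$ gives this minimum to within $3/4$, which determines the maximum cut. ∎

**Proposition 11 (Cluster effect).** *Fix a dataset and a box with $d=2k+1$. Suppose that $F^\star>0$ and that some minimizer lies in the interior. Then Algorithm 1 of Mlodozeniec and Frei (2026) performs $\Omega(\epsilon^{-d/2})$ iterations as $\epsilon\to0$.*

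*Proof.* At the minimizer, $\partial F/\partial E=0$ and not all residuals vanish. Hence one residual is positive and another is negative, and both stay bounded away from zero nearby. Since $\nabla F$ is Lipschitz, $\mathcal S_\epsilon$ contains a ball $V$ of radius $\Theta(\sqrt\epsilon)$ around the minimizer.

At termination, the active and discarded boxes cover the domain, and each has lower bound at least $F^\star-\epsilon$. Suppose that one of them contains $u\in V$ and has $E$-side $h$. Inside this box, $E$ can be moved from $u$ by up to $h/2$ in at least one direction. A suitable such move lowers the loss of one of the two observations by $\Omega(\min\{h,1\})$.

The corner bound minimizes each summand separately, so it is at most $F(u)-\Omega(\min\{h,1\})$. This forces $h=O(\epsilon)$. Widest-side bisection keeps the ratios of side lengths bounded, so the box has volume $O(\epsilon^d)$. Covering $V$ requires $\Omega(\epsilon^{-d/2})$ such boxes, and each iteration increases the number of boxes by one. ∎
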